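# On Cooperation in the Bike Spreading Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator of a dockless bike-sharing service can drop batches of bikes in $k$ zones and let the customers' rides carry them across the city. In the threshold version of this Bike Spreading problem, due to Costa and Silvestri, a zone is served when its load reaches $\gamma$. No general approximation guarantee was known. The obstacle is *cooperation*: several batches may jointly serve a zone that none of them serves alone. We ask how much cooperation is worth when batch sizes are free, and whether an efficient algorithm can exploit it.

Cooperation among $d$ batches multiplies the number of zones served per bike by at most
$$\kappa_d=\inf_{t>0}\,(1+d/t)\ln(1+t)=\ln d+\ln\ln d+O(1).$$
We show that beating the approximation ratio $\kappa_d$ is NP-hard for every $d\ge2$, while a greedy algorithm with partial enumeration attains $\kappa_d+2$. For unrestricted cooperation we obtain ratio $O(\log k)$ with any fixed percentage of extra bikes. No extra bikes are needed if bikes are indivisible and $\gamma$ is fixed. In both cases, ratio $(\log n)^{1-\delta}$ on $n$ zones is impossible unless NP has quasi-polynomial algorithms. As a by-product, the weak-type $(1,1)$ norm of a nonnegative matrix is NP-hard to approximate within any constant.

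## 1 Introduction

In a *free-floating bike-sharing system*, rides may start and end anywhere in the service area. The service is useful only where bikes can be found within walking distance, and supplying every zone by van is expensive. Costa and Silvestri [7] proposed to supply only $k$ zones, the *seeds*, and to rely on ordinary rides for the rest.

They considered two objectives. The uniform one (U-BS) sums the square roots of the loads. It is submodular, so a greedy algorithm approximates it. The threshold one (T-BS) counts the zones with load at least $\gamma$. They proved it NP-complete and left it without an approximation guarantee.

Submodularity fails for T-BS because batches can cooperate. An operator who may vary the batch sizes, an extension suggested in [7], has an alternative: use fewer and larger batches, each of which serves its zones alone. This raises the question studied here. *How much is lost by giving up cooperation, and can an efficient algorithm lose less?*

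The worst-case loss in zones per bike turns out to be an explicit constant $\kappa_d$, where $d$ is the number of batches that may cooperate on one zone. For example, $\kappa_2=2$, $\kappa_3\approx2.746$ and $\kappa_{10}\approx4.560$. Unless P = NP, no efficient algorithm guarantees a smaller loss. In detail, our contributions are as follows.

- In Section 3, we define two versions of T-BS with free batch sizes. F-BS keeps the expected loads of [7], while I-BS treats bikes as indivisible.
- In Section 4.1, we prove our main result. It is NP-hard to beat the ratio $\kappa_d$, even when an optimal solution uses equal batches and wastes no bike. We also rule out ratio $(\log n)^{1-\delta}$ for T-BS, F-BS and I-BS. Finally, we show that T-BS remains far harder if we allow only free batch sizes, or only extra bikes.
- In Section 4.2, we give nearly matching algorithms. For F-BS, the ratio is $\kappa_d+2$ against solutions with cooperation bounded by a constant $d$. It is $2\kappa_k/\varepsilon+4$ against all solutions if a fraction $\varepsilon$ of extra bikes is allowed. For I-BS, the ratio is $O(\gamma\log k)$ with no extra bikes.

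## 2 Preliminaries

### 2.1 Threshold objectives

Bike Spreading is a mass-conserving relative of Influence Maximization [15]. To our knowledge, the NP-completeness in [7] is the only published complexity result on T-BS.

With free batch sizes, T-BS becomes a maximum feasible subsystem problem [2], with nonnegative covering constraints and a budget. The closest work we know is by Elbassioni et al. [9], who gave bicriteria algorithms and lower bounds for two-sided constraints with 0/1 coefficients. Our constraints are one-sided, so a reduction cannot punish a solution for overloading a zone. Alon et al. [1] related a threshold model of budget allocation to Densest $k$-Subgraph, and Theorem 11(b) uses the same connection. Cheng et al. [6] optimized threshold-like objectives over the simplex with additive error, which is too coarse when the threshold is a small fraction of the fleet.

The complexity of matrix $p\to q$ norms is well studied (see [4]), and the case $p=1$ is trivial. We know of no earlier hardness result for the weak-type norm in Corollary 16.

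### 2.2 Sums of Pareto variables

Stein and Weiss [19] showed that the triangle inequality for $d$ functions in weak $L^1$ holds up to a factor $O(\log d)$. The exact constant is known from risk aggregation [10] and from the theory of combining p-values. Let
$$\kappa_d=\inf_{t>0}\,(1+d/t)\ln(1+t).$$
Then $\kappa_1=1$, $\kappa_2=2$, and $\kappa_d=\ln d+\ln\ln d+O(1)$. For $d\ge3$, the infimum is attained at the positive root of $t^2=d((t+1)\ln(t+1)-t)$. There it equals $(t+d)^2/((t+1)d)$, which is the form used by Vovk and Wang.

**Theorem 1** ([20, Proposition 11]). *Let $d\ge3$. Over all joint distributions of variables $p_1,\dots,p_d$, each uniform on $[0,1]$, the supremum of $\Pr[\sum_i1/p_i\ge2d\kappa_d]$ is $1/2$.*

Thus the constant is not new. Our contribution is to show that it is a computational threshold.

### 2.3 Approximating coverage functions

Consider a finite collection of items, each having a positive cost and covering a set of zones. A *fractional cover* gives the items nonnegative weights. Its cost is the weighted sum of their costs. Its value is $\sum_v\min\{1,z_v\}$, where $z_v$ is the total weight of the items covering $v$.

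The greedy algorithm repeatedly picks an item that covers the most new zones per unit cost. Its analysis is standard [16].

**Lemma 2.** *Suppose a fractional cover has value $W$ and cost at most $C$. Whenever the greedy algorithm has spent $c$, it has covered at least $(1-e^{-c/C})W$ zones. If every item costs at most $1$, one can find in polynomial time items of total cost at most $1$ that cover at least $W/(2C+2)$ zones.*

*Proof.* If $g<W$ zones are covered, the others have fractional value at least $W-g$. Some item therefore covers at least $(W-g)/C$ new zones per unit cost. Hence a step of cost $c'$ multiplies $W-g$ by at most $1-c'/C\le e^{-c'/C}$.

For the second claim, stop when the cost first reaches $1$. Return the better of the last item and the set of earlier items, and use $1-e^{-1/C}>1/(C+1)$. ∎

## 3 The Bike Spreading problem with free batches

As in [7], the city is a directed graph on a set $V$ of $n$ zones, whose edge probabilities form a stochastic matrix $P$. Bikes move for $\tau$ steps, and we write $A=P^\tau$.

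A *placement* $x\in\mathbb Z_{\ge0}^V$ puts a batch of $x_s$ bikes on each node $s$. Its seeds are the nodes with $x_s>0$, and its size is $|x|=\sum_sx_s$. It is a *$(k,B)$-placement* if it has at most $k$ seeds and $|x|\le B$. A *$(k,L)$-seed* has exactly $k$ batches of $L$ bikes each. We assume that $k\le B$, and that $\tau$ and all numbers of bikes are given in unary.

The load of $v$ and the spread of $x$ are
$$\ell(v,x)=\sum_sx_sA_{sv},\qquad \sigma(x)=|\{v:\ell(v,x)\ge\gamma\}|.$$
Zones counted by $\sigma$ are *served*. T-BS maximizes $\sigma$ over $(k,L)$-seeds, and in this case we set $B=kL$.

**Definition 3.** *Let $\sigma_d(x)$ be the number of zones $v$ that have a* team *of at most $d$ seeds whose contributions $x_sA_{sv}$ sum to at least $\gamma$. Let $\mathrm{OPT}_d$ be the maximum of $\sigma_d$ over $(k,B)$-placements.*

Thus $\sigma_1$ allows no cooperation, while $\sigma_k=\sigma$ on $(k,B)$-placements. The parameter $d$ restricts the solution and places no restriction on the graph.

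**F-BS version.** The *Free-batch BS* problem maximizes $\sigma$ over $(k,B)$-placements. Its optimum is $\mathrm{OPT}_k$.

**I-BS version.** Loads are only expectations. Suppose instead that each bike follows $P$ independently, and let $Z_v$ be the number of bikes in $v$ after $\tau$ steps. For an integer $\gamma$, the *Indivisible BS* problem maximizes
$$\hat\sigma(x)=\sum_v\Pr[Z_v\ge\gamma]$$
over $(k,B)$-placements. For $\gamma=1$ this is a submodular function of the set of batches, so we assume $\gamma\ge2$.

For $\alpha,\beta\ge1$, an *$(\alpha,\beta)$-approximation* is a polynomial-time algorithm that uses at most $k$ seeds and $\beta B$ bikes, and achieves at least $1/\alpha$ of the optimum for $B$ bikes. For T-BS its batches must be equal.

## 4 Theoretical analysis

We first prove the lower bounds, and then show that greedy algorithms nearly attain them.

### 4.1 Hardness of approximation

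We reduce from the following promise problem. Feige [11, Proposition 2.1.2] showed that it is NP-hard for some constant $\eta\in(0,1)$.

- INSTANCE: a CNF formula with $N\ge8$ clauses, where each clause has three distinct variables and each variable occurs in five clauses.
- QUESTION: is the formula satisfiable (a *yes-instance*), or does every assignment violate at least $\eta N$ clauses (a *no-instance*)?

The reduction combines a *profile*, which says how a team shares the work of serving a zone, with a game that makes teams hard to find.

#### Profiles

A profile is a finite multiset $\mathcal Y$ of vectors $y\in\mathbb Q_{>0}^d$ with $\sum_iy_i=1$. For $y$ uniform in $\mathcal Y$, let
$$\rho=\sup_{t>0}\ t\cdot\mathbb E_y|\{i:y_i\ge t\}|.$$
This will be the number of zones per bike that can be served without cooperation.

**Lemma 4.** *For every $d\ge2$ and $\varepsilon>0$, there is a profile with $\rho\le1/\kappa_d+\varepsilon$.*

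*Proof.* We first find a random vector $Y$ with $\sum_iY_i\ge1$. For $d=2$, take $Y=\big(\frac1{4p},\frac1{4(1-p)}\big)$ with $p$ uniform on $(0,1)$. This gives $\rho\le1/2$.

For $d\ge3$, take a nearly optimal coupling in Theorem 1 and put $Y_i=1/(2d\kappa_dp_i)$. Then $t\,\mathbb E|\{i:Y_i\ge t\}|\le1/(2\kappa_d)$. Now condition on $\sum_iY_i\ge1$, an event of probability arbitrarily close to $1/2$. The resulting bound on $\rho$ is arbitrarily close to $1/\kappa_d$.

In both cases the coordinates are bounded away from $0$. Cap them at $1$, round them up to integer powers of a rational $1+\delta$, and divide by their sum, which is still at least $1$. Finitely many vectors remain. Replace their probabilities by rational probabilities that are at most $1+\delta$ times as large. These operations multiply $\rho$ by at most $(1+\delta)^2$, so a small $\delta$ suffices. ∎

#### The game

Let $U$ be the set of clauses. A *label* of a clause is one of its seven satisfying assignments. The set $Q$ of *questions* consists of the variables and three times as many *blank* questions.

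For a variable $q$, let $\Gamma(q)$ be the set of clauses containing it. For a blank $q$, let $\Gamma(q)=U$. A label $a$ of $u\in\Gamma(q)$ gives an *answer* $a|_q$: the value of the variable, or a fixed symbol if $q$ is blank. If $q$ is uniform in $Q$ and $u$ is uniform in $\Gamma(q)$, then $u$ is uniform in $U$. We write $\mathbb E_{u|q}$ for the average over $\Gamma(q)$.

These notions extend coordinatewise to tuples, giving the products of the game. For a nonnegative function $f(u,a)$, define
$$w(u)=\sum_af(u,a),\qquad \bar w=\mathbb E_uw(u),\qquad X_u(q,b)=\sum_{a:\ a|_q\text{ starts with }b}f(u,a).$$

The next lemma is a form of the analytic parallel repetition of Dinur and Steurer [8]. We include the proof because we need it for unbounded $w$.

**Lemma 5.** *Let $\lambda=1-\eta^2/192$. In the $m$-fold product of the game of a no-instance, every $f\ge0$ satisfies*
$$\mathbb E_q\sum_b\big(\mathbb E_{u|q}X_u(q,b)\big)^2\le\lambda^m\,\mathbb E_uw(u)^2,$$
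*where $b$ ranges over the full answers to $q$.*

*Proof.* Let $m=1$ and normalize so that $\mathbb Ew^2=1$. Let $s^2=1-\bar w^2$ be the variance of $w$. Write $\|f\|^2$ for the left-hand side with $q$ drawn from the variables only. On nonnegative functions, $\|\cdot\|$ is monotone and subadditive. By Jensen's inequality it satisfies $\|f\|^2\le\mathbb Ew^2$. The left-hand side of the lemma equals $\frac34\bar w^2+\frac14\|f\|^2$, which is at most $\lambda$ if $s\ge\eta/12$.

Otherwise write $f(u,a)=w(u)g(u,a)$, where each $g(u,\cdot)$ is a probability distribution. Assign each variable its most likely answer under $g$. Then $\|g\|^2$ is at most the probability that a label drawn from $g$, for a random clause, agrees with this assignment on a random variable of the clause. A violated clause disagrees with probability at least $1/3$, so $\|g\|^2\le1-\eta/3$.

Since $f\le g+|w-\bar w|\,g$, we get $\|f\|\le1-\eta/6+s\le1-\eta/12$. The left-hand side is therefore at most $1-\eta/48\le\lambda$.

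For $m>1$, use primes for the last $m-1$ coordinates. For fixed $q'$ and $b'$, apply the case $m=1$ to
$$(u_1,a_1)\mapsto\mathbb E_{u'|q'}\sum_{a':\,a'|_{q'}=b'}f(u_1u',a_1a').$$
Summing over $b'$ and averaging over $q'$ bounds the left-hand side by
$$\lambda\,\mathbb E_{u_1}\mathbb E_{q'}\sum_{b'}\Big(\mathbb E_{u'|q'}\sum_{a':\,a'|_{q'}=b'}\ \sum_{a_1}f(u_1u',a_1a')\Big)^2.$$
For each $u_1$, apply the induction hypothesis to $(u',a')\mapsto\sum_{a_1}f(u_1u',a_1a')$. ∎

In the reduction, $f$ will describe a placement. A placement may pile its bikes on a few tuples $u$ and divide them among many labels, and then Lemma 5 alone says little. We handle this by using answers of several lengths. Pigeonhole arguments over prefix lengths also appear in the work of Feige and Kilian [12].

Consider the $mR$-fold product, divided into $R$ blocks of $m$ coordinates. A *level-$j$ answer* is an answer to the first $j$ blocks. Fix $0<\theta<1\le K$, and call $u$ *active* at $(q,b)$ if $\theta\le X_u(q,b)\le K$. Draw $j\in\{1,\dots,R\}$ and $q$ uniformly, and then draw $u,u'$ independently from $\Gamma(q)$. Define
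$$\mathrm{Col}(f)=\mathbb E\,\big|\{\text{level-}j\text{ answers }b:\ u\text{ and }u'\text{ are both active at }(q,b)\}\big|.$$

For the case $R=1$ we use the small-set expansion theorem for product spaces [18, Theorem 10.25]. Let $u$ be uniform in $U^m$. Obtain $\tilde u$ by independently keeping each coordinate with probability $r$ and resampling it otherwise. If $p\ge2$ and $r\le N^{-(1-2/p)}/(p-1)$, then every set $S$ of density $\mu$ satisfies $\Pr[u,\tilde u\in S]\le\mu^{2-2/p}$. Choosing $1-2/p=1/\log_2N$ gives $p\le3$. Hence, for $r=1/4$,
$$\Pr[u,\tilde u\in S]\le\mu^{1+1/\log_2N}.\tag{1}$$

**Lemma 6.** *For a no-instance and every $f\ge0$,*
$$\mathrm{Col}(f)\le\Big(\frac{\lambda^mK}{\theta^2}+\frac2{\theta R}\Big)\bar w.\tag{2}$$
*If $R=1$, then also*
$$\mathrm{Col}(f)\le\Big(\frac{\lambda^mK}{\theta^2}+\frac2{\theta\sqrt K}+\frac1\theta\Big(\frac{\bar w}{\sqrt K}\Big)^{1/\log_2N}\Big)\bar w.\tag{3}$$

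*Proof.* For a level-$j$ answer $b$, let $b^-$ be its level-$(j-1)$ prefix. For $j=1$ this prefix is empty and $X_u(q,b^-)=w(u)$. Call $u$ *crowded* at $(q,b)$ if $X_u(q,b^-)>K$.

*Neither tuple is crowded.* These answers contribute at most
$$\theta^{-2}\,\mathbb E_{j,q}\sum_b\Big(\mathbb E_{u|q}\,X_u(q,b)\,\mathbf 1[X_u(q,b^-)\le K]\Big)^2.\tag{4}$$
Use the subscript $j$ for the $j$-th block and $-j$ for the other blocks. Fix $j$, $q_{-j}$ and $b^-$, and define
$$f'(u_j,a_j)=\mathbb E_{u_{-j}|q_{-j}}\Big[\mathbf 1[X_u(q,b^-)\le K]\sum_{a_{-j}}f(u,a)\Big],$$
where the sum is over those $a_{-j}$ whose first $j-1$ blocks give the answer $b^-$. This function does not depend on $q_j$. Its sum over labels is
$$w'(u_j)=\mathbb E_{u_{-j}|q_{-j}}\,X_u(q,b^-)\,\mathbf 1[X_u(q,b^-)\le K]\le K.$$
Sum the squares in (4) over the extensions $b$ of $b^-$, and average over $q_j$. By Lemma 5 for $f'$, the result is at most $\lambda^mK\,\mathbb Ew'$. Since $\sum_{b^-}X_u(q,b^-)=w(u)$, expression (4) is at most $\lambda^mK\bar w/\theta^2$.

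*Some tuple is crowded.* Fix $u$, $q$ and a label $a$. Along the prefixes of $a|_q$, the value $X_u(q,\cdot)$ never increases. So it passes from above $K$ to at most $K$ at no more than one level.

Consequently, the sum of $X_u(q,b)$ over all levels and all $b$ at which $u$ is both active and crowded is at most $w(u)$. Each term is at least $\theta$. At a random level, the expected number of such $b$ is therefore at most $w(u)/(\theta R)$. Counting both $u$ and $u'$ proves (2).

*Some tuple is crowded and $R=1$.* Now $u$ is crowded exactly when $w(u)>K$, and it is active at no more than $w(u)/\theta$ answers. The contribution is thus at most $1/\theta$ times the expectation of
$$\min\{w(u),w(u')\}\cdot\mathbf 1[\max\{w(u),w(u')\}>K].$$
When the minimum is at most $\sqrt K$, this quantity is at most $(w(u)+w(u'))/\sqrt K$. That gives the second term of (3). The remaining part of the expectation is at most
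$$\int_0^\infty\Pr[u,u'\in S_t]\,dt,\qquad S_t=\{u:w(u)>\max(t,\sqrt K)\}.$$

Let $I$ be the set of non-blank coordinates of $q$. It contains each coordinate independently with probability $1/4$, and it is independent of $u$. Given $(I,u_I)$, the question $q$ is independent of the rest of $u$. Hence Jensen's inequality and (1) give
$$\Pr[u,u'\in S_t]=\mathbb E\Pr[u\in S_t\mid q]^2\le\mathbb E\Pr[u\in S_t\mid I,u_I]^2\le\mu_t^{1+1/\log_2N},$$
where $\mu_t$ is the density of $S_t$. Since $\mu_t\le\bar w/\sqrt K$ and $\int_0^\infty\mu_t\,dt\le\bar w$, inequality (3) follows. ∎

#### The reduction

Fix a profile $\mathcal Y$ of dimension $d$, and integers $m,R$ with $2^{mR}\ge d$. Put $D=(5N)^{mR}$.

For each $q\in Q^{mR}$ we need a list of $D^2$ tuples $(u^1,\dots,u^d)$ such that, in a random member, the entries are pairwise independent and uniform in $\Gamma(q)$. Let $\Omega$ be the product of the finite fields whose orders are the maximal prime powers dividing $D$. Each field has at least $d$ elements, so we can choose $c_1,\dots,c_d\in\Omega$ that are distinct in every component. For uniform $r,r'\in\Omega$, the elements $r+c_ir'$ are pairwise independent and uniform. Since $|\Gamma(q)|$ divides $D$, a map $\Omega\to\Gamma(q)$ with fibers of equal size gives the list.

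A *test* consists of a level $j$, a question $q$, a tuple from the list of $q$, and a vector $y\in\mathcal Y$. Let $B$ be the number of tests, $k=N^{mR}$, and $L=B/k$, which is an integer. The graph has three kinds of nodes:

- a *source* $(u,a)$ for each $u\in U^{mR}$ and each label $a$ of $u$;
- a *target* for each test and each level-$j$ answer $b$ to its question;
- a *sink*, to which every target and the sink itself move with probability $1$.

The source $(u,a)$ moves to the target given by a test and an answer $b$ with probability
$$\frac1L\sum_{i:\,u^i=u}y_i\cdot\mathbf 1[a|_q\text{ starts with }b].$$
In a random test, each $u^i$ is uniform and independent of $y$. The probabilities leaving a source therefore sum to $B/(kL)=1$. We set $\tau=1$.

Given a real vector $x\ge0$ on the nodes, put $f(u,a)=x_{(u,a)}/L$. Then $B\bar w\le|x|$, and the load of a target is
$$\ell=\sum_{i=1}^dy_iX_i,\qquad\text{where }X_i=X_{u^i}(q,b).\tag{5}$$

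**Lemma 7.** *For a yes-instance and $\gamma=1$, some $(k,L)$-seed has $\sigma_d\ge B$. For every integer $\gamma\ge2$, some $(k,4\gamma L)$-seed has $\hat\sigma\ge B/2$.*

*Proof.* Fix a satisfying assignment. For each $u$, put $L$ bikes on the source whose label agrees with it. In each test, the target that agrees with the assignment has all $X_i=1$. It thus receives load $1$ from at most $d$ seeds.

With batches of $4\gamma L$ bikes, the number of bikes in such a target has mean $4\gamma$ and variance at most $4\gamma$. By Chebyshev's inequality, it is below $\gamma$ with probability at most $4/(9\gamma)<1/2$. ∎

**Lemma 8.** *Suppose $K\ge1/y_i$ for all $y\in\mathcal Y$ and all $i$. For $\gamma=1$, every real $x\ge0$ serves at most*
$$\frac{\rho}{1-\theta}|x|+d^2B\,\mathrm{Col}(f)$$
*targets. For an integer $\gamma\ge2$, every placement satisfies*
$$\hat\sigma(x)\le(4\rho+2\theta)|x|+d^2B\,\mathrm{Col}(f)+1.$$

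*Proof.* Call a target *exceptional* if $u^i$ is active at $(q,b)$ for at least two indices $i$. By pairwise independence, there are at most $d^2B\,\mathrm{Col}(f)$ exceptional targets. Any other target has an index $i$ for which one of the following holds:

- $X_i>K$, and hence $y_iX_i\ge1$;
- $X_{i'}<\theta$ for all $i'\ne i$, and hence the other terms of (5) sum to at most $\theta$.

Each $u^i$ is uniform in $\Gamma(q)$ and independent of $y$. So for every $t>0$,
$$\sum_{\text{targets}}|\{i:y_iX_i\ge t\}|=B\,\mathbb E_{j,q}\mathbb E_{u|q}\sum_b\mathbb E_y|\{i:y_iX_u(q,b)\ge t\}|\le\frac{\rho B\bar w}t\le\frac{\rho|x|}t.\tag{6}$$
A served target that is not exceptional has some $y_iX_i\ge1-\theta$. This proves the first claim.

For the second claim, a union bound over pairs of bikes gives $\Pr[Z_v\ge2]\le\min\{1,\ell^2\}$. In both cases above,
$$\min\{1,\ell^2\}\le2\min\{1,(y_iX_i)^2\}+2\theta\ell.$$
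Since $\min\{1,z^2\}=\int_0^12t\,\mathbf 1[z\ge t]\,dt$, inequality (6) bounds the sum of the first terms by $4\rho|x|$. The loads sum to at most $|x|$. Finally, the sources are empty after one step, and the sink contributes at most $1$. ∎

#### Cooperation is hard to exploit

**Theorem 9.** *For every fixed $d\ge2$ and $\varepsilon>0$, it is NP-hard to distinguish the following cases, even with $\tau=\gamma=1$ and $B=kL\le n$:*

1. *some $(k,L)$-seed has $\sigma_d\ge B$;*
2. *every real $x\ge0$, of any size and support, has $\sigma(x)\le(1/\kappa_d+\varepsilon)|x|+1$.*

*Hence, unless P = NP, no polynomial-time algorithm using $\beta B$ bikes always serves $\mathrm{OPT}_d/\alpha$ zones, for any constants with $\alpha\beta<\kappa_d$.*

*Proof.* By Lemma 4, choose $\mathcal Y$ and $\theta$ with $\rho/(1-\theta)\le1/\kappa_d+\varepsilon/2$. Choose $K$ as in Lemma 8. By (2), sufficiently large constants $m$ and $R$ give $d^2\mathrm{Col}(f)\le\varepsilon\bar w/2$ on no-instances. The reduction takes polynomial time, and Lemmas 7 and 8 give the two cases.

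For the last claim, choose $\varepsilon$ with $\beta(1/\kappa_d+\varepsilon)<1/\alpha$, and note that $B$ grows with $N$. ∎

Since $\kappa_d\to\infty$, neither T-BS nor F-BS has an $(O(1),O(1))$-approximation unless P = NP. Letting $d$ grow gives a quantitative bound.

**Theorem 10.** *Fix $\delta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}})$, there is no $(\alpha,\beta)$-approximation with $\alpha\beta\le(\log n)^{1-\delta}$ for T-BS, for F-BS, or for I-BS with any fixed $\gamma\ge2$.*

*Proof.* Let $J=\lceil(\log_2N)^{2/\delta}\rceil$ and $d=2^J$. Use the profile with the single vector $y_i=1/(iH_d)$, where $H_d$ is the $d$-th harmonic number. It has $\rho=1/H_d=O(1/J)$. Set
$$R=1,\qquad\theta=1/d,\qquad\sqrt K=d^{\,1+4\lceil\log_2N\rceil},$$
and choose $m=O(J\log N)$ with $m\ge J$ and $\lambda^mK\le d^{-5}$. The instance has size $N^{O(m)}$, which is quasi-polynomial. Moreover $\log n=O(J\log^2N)=O(J^{1+\delta})$, so $\alpha\beta=o(J)$.

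The budget is $B$ for T-BS and F-BS, and $4\gamma B$ for I-BS. On a yes-instance, the algorithm achieves at least $B/(2\alpha)$ by Lemma 7.

On a no-instance, its output has $\bar w=O(\beta)\le d$ for large $N$. Each of the three terms in parentheses in (3) is then at most $d^{-3}$, so $d^2B\,\mathrm{Col}(f)\le3|x|/d$. By Lemma 8, the output has value $O(\beta B/J)+1=o(B/\alpha)$. Both objectives can be evaluated in polynomial time, so the algorithm distinguishes the two cases. ∎

#### Neither relaxation suffices alone

Our logarithmic guarantee for expected loads uses both free batch sizes and extra bikes. Two simple reductions show that both are needed. They rely on the following results.

- Zuckerman [21]: for every $\delta>0$, approximating Independent Set on $N$ vertices within $N^{1-\delta}$ is NP-hard.
- Manurangsi [17, Theorem 1]: assume Almost-ETH, which states that 3SAT on $N$ variables has no $O(2^{N^{1-c}})$-time algorithm for any $c>0$. Then, for every $\varepsilon\in(0,1)$, no polynomial-time algorithm distinguishes $N$-vertex graphs with a $k$-clique from those in which every $k$ vertices span at most $\zeta\binom k2$ edges, where $\zeta=2^{-(\log N)^{1-\varepsilon}}$.

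**Theorem 11.** *Fix $\delta\in(0,1)$.*

*(a) Unless P = NP, neither T-BS nor F-BS can be approximated within $n^{1-\delta}$ using fewer than $B/k$ extra bikes.*

*(b) Under Almost-ETH, T-BS has no $(\alpha,\beta)$-approximation with $\alpha,\beta\le2^{(\log n)^{1-\delta}}$.*

*Proof.* Given a graph $H$ on $N$ vertices, create a source and a target for each vertex. Add a sink that receives all unassigned probability. Thus $n=2N+1$. Set $\tau=1$.

(a) Let $L=N+1$, $B=kL$ and $\gamma=k+1$. Source $s$ moves to target $v$ with probability $2/L$ if $s=v$, with probability $0$ if they are adjacent in $H$, and with probability $1/L$ otherwise. An independent set of size $k$ gives a $(k,L)$-seed that serves $k$ targets.

Conversely, let $|x|<B+L$, and let $x_s$ denote the number of bikes on source $s$. The load of target $v$ is at most $(|x|+x_v-\sum_{s\sim v}x_s)/L$. So a served target satisfies $x_v>\sum_{s\sim v}x_s$, and the served targets form an independent set. Trying every $k$ would approximate Independent Set within $2n^{1-\delta}$.

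(b) Take $\varepsilon=\delta/2$. We may assume $k\ge\zeta^{-1/2}$, since otherwise the sparse case has no edges. Let $L=N$ and $\gamma=k-1$. Each source moves to the target of each of its neighbors with probability $1/N$. A $k$-clique serves $k$ targets. For large $N$, the algorithm then serves at least $k/\alpha-1\ge k/(2\alpha)$ targets.

In the sparse case, take any $t\le k$ served targets. Each has at least $(k-1)/\beta$ neighbors among the seeds. So a set of at most $2k$ vertices spans at least $t(k-1)/(2\beta)$ edges. By averaging, it spans at most $\zeta\binom{2k}2$ edges. Hence $t\le6\beta\zeta k<k/(2\alpha)$ for large $N$, which distinguishes the two cases. ∎

### 4.2 Approximation algorithms

Our algorithms apply Lemma 2 to items $(s,t)$, each representing a batch of $t$ bikes on node $s$. For limits $k\le B$, this item costs
$$c_{k,B}(t)=\max\{t/B,\,1/k\}.$$
Items of total cost at most $1$ form a $(k,B)$-placement, after merging batches on the same node. Also, for real $r>0$,
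$$c_{k,B}(\lceil r\rceil)\le r/B+1/k.\tag{7}$$

To obtain a fractional cover, we give each seed $s$ of an optimal solution a random batch size $t_s$, and give $(s,t)$ the weight $\Pr[t_s=t]$. Random scaling is a familiar device in pricing [3]. The distribution in the next lemma is the probabilistic form of the dual bound of Embrechts and Puccetti [10].

**Lemma 12.** *For every $d\ge1$, there is a bounded positive random variable $\xi$ with $\mathbb E\xi=\kappa_d$ such that, for all $y_1,\dots,y_d\ge0$ with $\sum_iy_i\ge1$,*
$$\sum_i\Pr[\xi y_i\ge1]\ge1.$$

*Proof.* For $d\le2$, take $\xi=d$. Otherwise let $t$ attain the infimum defining $\kappa_d$, and put $c=1/(t+d)$. Let $1/\xi$ be uniform on $[c,(1+t)c]$. Then $\mathbb E\xi=\ln(1+t)/(tc)=\kappa_d$.

If some $y_i\ge(1+t)c$, its term equals $1$. Otherwise each term is at least $(y_i-c)/(tc)$, so the sum is at least $(1-dc)/(tc)=1$. ∎

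**Theorem 13.** *For every fixed $d$, a polynomial-time algorithm finds a $(k,B)$-placement with $\sigma\ge\mathrm{OPT}_d/(\kappa_d+2)$.*

*Proof.* Let $x^*$ attain $\mathrm{OPT}_d$, and fix a team for each zone counted by $\sigma_d(x^*)$. Let $h$ be an integer upper bound on $\xi$, and let $g$ be a large constant. The algorithm tries all placements with at most $gh$ seeds, so we may assume that $x^*$ has more.

Split the $gh$ largest batches of $x^*$ into $g$ groups of $h$, and let $t_0$ be the smallest size among them. Each team meets at most $d$ groups. So some group meets the teams of at most a fraction $d/g$ of the counted zones. Delete this group, which frees at least $ht_0$ bikes.

Let $x^0$ consist of the other groups. Let $x^1$ consist of the batches outside all groups, with $k_1$ seeds and $B_1$ bikes. The algorithm enumerates all choices of $x^0,t_0,k_1,B_1$ and keeps the best feasible outcome. We analyze the correct choice.

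For each zone $v$ not served by $x^0$, put $\gamma_v=\gamma-\ell(v,x^0)$. Use the items $(s,t)$ with $t\le ht_0$ and costs $c_{k_1,B_1}$. Such an item covers $v$ if $tA_{sv}\ge\gamma_v$.

Give each seed of $x^1$ the size $\lceil\xi x^1_s\rceil\le ht_0$. By (7), this fractional cover costs at most $\kappa_d+1$. If $v$ is not served by $x^0$ and its team avoids the deleted group, then at most $d$ of the numbers $x^1_sA_{sv}/\gamma_v$ already sum to at least $1$. By Lemma 12, $v$ has fractional coverage at least $1$.

Run the greedy algorithm until its cost first reaches $1$, and add its batches to $x^0$. All batches but the last use fewer than $B_1$ bikes and fewer than $k_1$ seeds. The deleted group pays for the last one, so the result is a $(k,B)$-placement. By Lemma 2, it serves at least
$$\big(1-e^{-1/(\kappa_d+1)}\big)(1-d/g)\,\mathrm{OPT}_d$$
zones. The first factor is strictly larger than $1/(\kappa_d+2)$, so a large enough $g$ proves the claim. ∎

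**Theorem 14.** *For every $\varepsilon>0$ such that $\varepsilon B$ is an integer, F-BS has a $(2\kappa_k/\varepsilon+4,\ 1+\varepsilon)$-approximation.*

*Proof.* Let $B'=(1+\varepsilon)B$. Use the items $(s,t)$ with $t\le B'$ and costs $c_{k,B'}$. Such an item covers $v$ if $tA_{sv}\ge\gamma$.

Let $x^*$ be optimal, and let $v$ be a zone that it serves. Seeds with $B'A_{sv}<\gamma$ contribute at most $\gamma/(1+\varepsilon)$ to its load. Over the other seeds, the numbers
$$y_s=\frac{1+\varepsilon}{\varepsilon}\cdot\frac{x^*_sA_{sv}}\gamma$$
therefore sum to at least $1$.

Take $\xi$ from Lemma 12 with $d=k$. Give every seed $s$ of $x^*$ the size $\min\{B',\lceil\xi x^*_s(1+\varepsilon)/\varepsilon\rceil\}$. If $B'A_{sv}\ge\gamma$ and $\xi y_s\ge1$, this batch covers $v$. The fractional cover thus has value at least $\sigma(x^*)$. By (7), it costs at most $\kappa_k/\varepsilon+1$. Lemma 2 completes the proof. ∎

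The factor $1/\varepsilon$ cannot be replaced by $\varepsilon^{-(1-\delta)}$ unless P = NP. Indeed, the instances of Theorem 11(a) allow $\varepsilon=(L-1)/B\ge1/n$.

For indivisible bikes we use two facts about the binomial distribution.

- Hoeffding [14, Theorem 4]: if $Z$ is a sum of $B$ independent Bernoulli variables and $\mathbb EZ=Bp\le\gamma-1$, then $\Pr[Z\ge\gamma]\le\Pr[\mathrm{Bin}(B,p)\ge\gamma]$.
- Greenberg and Mohri [13]: if $tp>1$, then $\Pr[\mathrm{Bin}(t,p)\ge tp]>1/4$.

**Theorem 15.** *I-BS has an $(8\gamma(1+\ln k)+17,\ 1)$-approximation.*

*Proof.* We may assume that $B\ge\gamma$ and that the optimum $x^*$ uses all $B$ bikes. Use the items $(s,t)$ with $t\le B$ and costs $c_{k,B}$. Now an item covers $v$ if $tA_{sv}>\gamma-1$. By [13], a covered zone receives at least $\gamma$ bikes with probability above $1/4$.

The algorithm computes the placement given by Lemma 2, and the $n$ placements that put all bikes on one node. It returns the best of these. Let $\mathrm{ALG}$ be its value.

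Call $s$ *weak* for $v$ if $BA_{sv}\le\gamma-1$, and *strong* otherwise. Under $x^*$, the event $Z_v\ge\gamma$ requires either $\gamma$ bikes from weak seeds or at least one bike from a strong seed.

*Weak seeds.* Let $\psi(p)=\Pr[\mathrm{Bin}(B,p)\ge\gamma]$. Its derivative is proportional to $p^{\gamma-1}(1-p)^{B-\gamma}$, so $\psi$ is convex on $[0,(\gamma-1)/B]$. Apply Hoeffding's bound, giving success probability $0$ to the bikes of strong seeds, and then Jensen's inequality. The first event has probability at most $\sum_s(x^*_s/B)\psi(A_{sv})$. Summed over $v$, this is an average of the values of single-node placements, so it is at most $\mathrm{ALG}$.

*Strong seeds.* For a strong $s$, let $r_{sv}\le B$ be the least batch size that covers $v$. Minimality gives $r_{sv}A_{sv}\le\gamma$. The second event therefore has probability at most
$$\min\Big\{1,\sum_{s\text{ strong}}\gamma x^*_s/r_{sv}\Big\}.\tag{8}$$
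Give each seed of $x^*$ the size $t_s=\min\{B,\lfloor\gamma x^*_s/\omega\rfloor\}$, with $\omega$ uniform on $(0,1)$. Then $\Pr[t_s\ge r]=\min\{1,\gamma x^*_s/r\}$ for integers $1\le r\le B$. So the value $W$ of the fractional cover is at least the sum of (8) over $v$. Moreover,
$$\sum_s\mathbb Et_s\le\gamma\sum_sx^*_s\big(1+\ln(B/x^*_s)\big)\le\gamma B(1+\ln k),$$
because $x^*/B$ is a distribution of entropy at most $\ln k$. The cover thus costs at most $C=\gamma(1+\ln k)+1$, and Lemma 2 gives $W\le8(C+1)\,\mathrm{ALG}$. Adding the two bounds proves the claim. ∎

If we measure zones per bike, the upper and lower bounds coincide. For a nonnegative rectangular matrix $A$, regard the rows as seeds and the columns as zones. Set $\gamma=1$ and define
$$e_d(A)=\sup\{\sigma_d(x)/|x|:\ x\ge0\text{ real},\ x\ne0\}.$$
When $d$ is the number of rows, $e_d(A)$ is the weak-type $(1,1)$ norm of $x\mapsto xA$. This is the least $C$ such that $|\{v:|(xA)_v|\ge t\}|\le C\|x\|_1/t$ for all $x$ and all $t>0$.

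**Corollary 16.** *For every fixed $d\ge2$, the best single row approximates $e_d$ within $\kappa_d$, and achieving any smaller constant ratio is NP-hard. The weak-type $(1,1)$ norm of a nonnegative matrix is NP-hard to approximate within any constant.*

*Proof.* Let $e^*$ be the best value attained by a vector supported on one row. It is the maximum, over all rows and all $j$, of $j$ times the $j$-th largest entry of the row. By Lemma 12,
$$\sigma_d(x)\le\sum_s\mathbb E\,|\{v:\xi x_sA_{sv}\ge1\}|\le\sum_se^*x_s\,\mathbb E\xi=\kappa_de^*|x|.$$

For the lower bounds, take the source-to-target matrix in Theorem 9. A yes-instance has $e_d\ge1$. A no-instance has weak-type norm at most $1/\kappa_d+\varepsilon$, since the additive $1$ in that theorem came only from the sink. As $e_d$ is at most the weak-type norm and $\kappa_d\to\infty$, both claims follow. ∎

## 5 Conclusion

Cooperation among $d$ batches can improve the number of zones served per bike by a factor $\kappa_d$, and in the worst case no efficient algorithm obtains any of this gain unless P = NP. Giving up cooperation and enlarging the batches instead yields logarithmic guarantees for threshold spreading, and these are close to optimal.

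Two gaps remain. With limits on both bikes and seeds, the best ratio against $\mathrm{OPT}_d$ lies between $\kappa_d$ and $\kappa_d+2$. For unrestricted cooperation, our lower bound is $(\log n)^{1-\delta}$ rather than $\Omega(\log n)$. We ran no experiments, and it would be useful to measure how much cooperation contributes on real mobility graphs, such as those of Padova in [7].
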